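\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wtE}{\widetilde{\mathcal{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Moment Conditions and Lower Bounds for\\ Unregularized Online Learning with Unbounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a bounded kernel $G$ and an $\alpha$-activating loss, Ying and Zhou proved that unregularized online learning converges in expectation when $\sum\gamma_t=\infty$ and $\sum\gamma_t^{1+\alpha}<\infty$, at a rate of up to $T^{-\alpha/(2+\alpha)}$. We show that this condition and this rate become sharp when the kernel is as heavy-tailed as the algorithm can tolerate. Firstly, boundedness can be replaced by $\EX\,G(x,x)^{(1+\alpha)^2/2}<\infty$, and by no smaller moment. Under this moment and for $\alpha<1$, their step size condition is necessary as well as sufficient, and the best worst-case rate over all step sizes has exact order $T^{-\alpha/(2+\alpha)}$. We also find the exact rate under each higher moment, up to the point where it reaches $T^{-1/2}$. Secondly, their pairwise algorithm needs much lighter tails, because it reuses its examples. For $\alpha<1$ the critical moment has order $(1+\alpha)^2/(2(1-\alpha))$. For $\alpha=1$ no moment suffices, and with step sizes $ct^{-\theta}$ the threshold is a stretched exponential tail of exponent $1/(1+\theta)$. In particular, the expected risk of least-square ranking with Gaussian inputs and a quadratic score grows exponentially.

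\medskip
\noindent{\bf Keywords:} Learning theory, Online learning, Pairwise learning, Unbounded kernel, Lower bound
\end{abstract}

\section{Introduction}

Let $z_t=(x_t,y_t)$, $t\ge1$, be independent examples from a distribution $\rho$ on $\X\times\{\pm1\}$, where $\X$ is a complete separable metric space. Given a loss $\phi$, the risks of a classifier $g:\X\to\R$ and of a pairwise function $f:\X^2\to\R$ are
$$\E(g)=\EX\,\phi(yg(x)),\qquad \wtE(f)=\EX\,\phi\bigl((y-y')f(x,x')\bigr),$$
with $(x,y)$ and $(x',y')$ drawn independently from $\rho$. We take $g$ in the reproducing kernel Hilbert space $\HH_G$ of a continuous kernel $G$ on $\X$, and $f$ in the space $\HH_K$ of a continuous kernel $K$ on $\X^2$. Write $G_x=G(x,\cdot)$, and similarly $K_{(x,x')}$. The losses are those considered by Ying and Zhou \cite{YZ}.

\begin{definition}
Let $0<\alpha\le1$. A convex differentiable function $\phi:\R\to[0,\infty)$ is $\alpha$-activating if $\phi'(0)<0$ and, for some $L$, $|\phi'(s)-\phi'(s')|\le L|s-s'|^\alpha$ for all $s,s'\in\R$.
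\end{definition}

Throughout, $q=1+\alpha$. The standard example is the $q$-norm support vector machine loss $\phi_q(s)=(1-s)_+^q$. Our first subject is the following algorithm, with deterministic step sizes $\gamma_t>0$.

\medskip
\noindent{\bf Algorithm 1.} {\em Start from $g_1=0$ and, for $t\ge1$, set}
$$g_{t+1}=g_t-\gamma_t\,\phi'(y_tg_t(x_t))\,y_tG_{x_t}.$$

Suppose that $\E$ has a minimizer $g_\HH\in\HH_G$. Theorem 1 of \cite{YZ} shows that $\EX\,\E(g_T)\to\E(g_\HH)$ whenever
\begin{equation}\label{eq:S}
\sum_{t=1}^\infty\gamma_t=\infty\qquad\text{and}\qquad\sum_{t=1}^\infty\gamma_t^{1+\alpha}<\infty .
\end{equation}
Theorem 2 there gives rates for $\gamma_t=ct^{-\theta}$, the best being $T^{-\alpha/(2+\alpha)}$. Both proofs use $\sup_xG(x,x)<\infty$. For bounded kernels, Lei, Shi and Guo \cite{LSG} later weakened \eqref{eq:S} and proved almost sure convergence. Last-iterate rates close to $T^{-1/2}$ are now known under various assumptions that give the stochastic gradients a finite variance \cite{SZ,LiuZhou,VAF}. The exponents of \cite{YZ} may therefore look like artifacts of the proof.

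We ask how far the bound on the kernel can be relaxed. It already fails for linear and polynomial kernels with Gaussian inputs. For least squares, unbounded kernels are allowed in \cite{DB} under a fourth-order operator condition. We find the exact moment that the theorem of \cite{YZ} needs. At that moment, their step size condition and their best exponent both turn out to be unimprovable for $\alpha<1$.

The closest work concerns gradient noise with only $k<2$ moments. Stochastic gradient descent can then have infinite mean square error \cite{Zhang}, although it converges in $L^k$ for suitable strongly convex problems \cite{Wang}. On a bounded convex domain, its projected version attains the rate $T^{-(1-1/k)}$ \cite{FHL,Liu}. The paper \cite{FHL} also has a lower bound for finding stationary points with polynomial step sizes, and \cite{OPW} has lower bounds on almost sure rates. Our bounds concern the expected risk of the unprojected last iterate, and they match after optimizing over all step sizes.

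Our second subject is the pairwise algorithm of \cite{YZ}.

\medskip
\noindent{\bf Algorithm 2.} {\em Start from $f_1=f_2=0$ and, for $t\ge2$, set}
$$f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}\phi'\bigl((y_t-y_j)f_t(x_t,x_j)\bigr)(y_t-y_j)K_{(x_t,x_j)} .$$

The analysis in \cite{YZ} covers bounded kernels and $\alpha=1$; see also \cite{OPERA} for least squares and \cite{LLZZ} for other convex losses. Ying and Zhou remark that their method does not yield a step size condition as simple as \eqref{eq:S} for this algorithm. We prove that \eqref{eq:S} itself suffices when $\alpha<1$, and we identify the critical tails of the kernel for every $\alpha$. They are much lighter than for Algorithm 1, since a single large example acts again at every later step.

Several of our tools are borrowed. Powers of the norm serve as Lyapunov functions in \cite{Wang}, and Moreau envelopes in \cite{DD}. Our envelope with a shrinking parameter is a form of the moving comparator argument of \cite{SZ,ZG}. Linearly decreasing step sizes come from \cite{ZG,DCMM}, and Rademacher averages were used for online pairwise learning in \cite{Kar,YZ}. Divergence in expectation caused by an exponentially rare event is familiar from Euler's method for stochastic differential equations \cite{HJK}.

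\section{Main Results}

By a \emph{problem} we mean an input space, a kernel and a distribution whose risk is finite and has a minimizer, denoted by $g_\HH$ or $f_\HH$. We begin with Algorithm 1 and write $R_T=\EX\,\E(g_{T+1})-\E(g_\HH)$.

\begin{theorem}\label{thm:1}
Let $\phi$ be $\alpha$-activating with $0<\alpha\le1$, and consider a problem with
\begin{equation}\label{eq:M}
\EX\,G(x,x)^{(1+\alpha)^2/2}<\infty .
\end{equation}
If \eqref{eq:S} holds, then $\E(g_T)\to\E(g_\HH)$ in expectation and almost surely.
\end{theorem}

The next theorem shows that the hypotheses are sharp.

\begin{theorem}\label{thm:2}
Let $\phi=\phi_q$.
\begin{itemize}
\item[(a)] Let $0<\alpha\le1$, $\X=\R$ and $G(x,x')=xx'$. Suppose that $\EX|x|^q<\infty$ and that $y$ is a fair sign independent of $x$. If \eqref{eq:M} fails, then $R_T=\infty$ for all $T\ge2$ and all step sizes.
\item[(b)] Let $0<\alpha<1$. For every step size sequence violating \eqref{eq:S}, there is a problem satisfying \eqref{eq:M} for which $R_T\not\to0$. If $\sum\gamma_t^{1+\alpha}=\infty$, one can have $\limsup R_T=\infty$.
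\item[(c)] Let $0<\alpha\le1$ and $\gamma_t=ct^{-\theta}$ with $0<\theta<1/(1+\alpha)$. There is a problem satisfying \eqref{eq:M} for which, almost surely, $\E(g_T)\not\to\E(g_\HH)$.
\end{itemize}
\end{theorem}

Thus, for $\alpha<1$, condition \eqref{eq:S} characterizes the step sizes that give convergence in expectation for all $\alpha$-activating losses and all problems satisfying \eqref{eq:M}. No monotonicity of the step sizes is assumed.

For rates, fix $k\in[1+\alpha,2]$ and let $\mathcal P_k$ be the class of problems with
$$\EX\,G(x,x)^{(1+\alpha)k/2}\le2,\qquad\|g_\HH\|_G\le1 .$$
In this class the stochastic gradients have $k$ finite moments, and $k=1+\alpha$ corresponds to \eqref{eq:M}. The symbol $\asymp$ denotes two-sided bounds for large $T$, with constants independent of $T$.

\begin{theorem}\label{thm:3}
Let $0<\alpha<1$, $\phi=\phi_q$, and $\delta=(k-1-\alpha)/(1-\alpha)\in[0,1]$.
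\begin{itemize}
\item[(a)] Over all step sizes, which may depend on $T$,
$$\inf_{\gamma_1,\dots,\gamma_T>0}\ \sup_{\mathcal P_k}R_T\ \asymp\ T^{-\frac{(k-1)(1-\alpha)}{2-\alpha k}} .$$
\item[(b)] If $\gamma_t=ct^{-\theta}$ with $c>0$ and $1/k<\theta<1$, then $\sup_{\mathcal P_k}R_T\asymp T^{-\delta(1-\theta)}$.
\end{itemize}
The upper bounds hold for every $\alpha$-activating loss.
\end{theorem}

At $k=1+\alpha$ the rate in (a) is $T^{-\alpha/(2+\alpha)}$, which is exactly the best rate of \cite{YZ}. Attaining it there requires step sizes adapted to $T$, since (b) gives no uniform rate when $\delta=0$. The exponent in (a) increases to $1/2$ at $k=2$. For $k<2$ it is smaller than the exponent $1-1/k$ available with projections, and the gap is the price of leaving the algorithm unregularized. Our upper bound also gives $T^{-1/2}$ when $\alpha=1$ and $k=2$, so the restriction $\alpha<1$ is needed. We do not claim novelty for the upper bounds at $k=2$, where the variance is finite.

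\begin{example}
For the loss $(1-s)_+^{3/2}$, the critical moment of $G(x,x)$ has order $9/8$. Under it, the step sizes must satisfy $\sum\gamma_t^{3/2}<\infty$, and the optimal rate is $T^{-1/5}$. Among moment conditions, order $3/2$ is the least that gives the rate $T^{-1/2}$.
\end{example}

We turn to Algorithm 2. Put $\bar K=K((x,x'),(x,x'))$, where $x$ and $x'$ are independent inputs.

\begin{theorem}\label{thm:4}
Let $\nu_\alpha=\frac{(1+\alpha)^2}{2(1-\alpha)}$ for $0<\alpha<1$, and $\nu_1=\infty$.
\begin{itemize}
\item[(a)] Let $\phi$ be $\alpha$-activating with $\alpha<1$, and consider a problem with $\EX\bar K^{\nu_\alpha}<\infty$. If \eqref{eq:S} holds, then $\wtE(f_T)\to\wtE(f_\HH)$ in expectation and almost surely.
\item[(b)] Let $0<\alpha\le1$, $\phi=\phi_q$ and $0<\nu<\nu_\alpha$. There is a problem with $\EX\bar K^\nu<\infty$ such that $\EX\,\wtE(f_T)=\infty$ for all large $T$ and all step sizes.
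\end{itemize}
\end{theorem}

For $1$-activating losses, the critical tail depends on the step sizes.

\begin{theorem}\label{thm:5}
Let $\gamma_t=ct^{-\theta}$ with $c>0$ and $1/2<\theta<1$.
\begin{itemize}
\item[(a)] Let $\phi$ be $1$-activating. For every problem with $\EX\bar K^2<\infty$, we have $\wtE(f_T)\to\wtE(f_\HH)$ almost surely. If $\EX\exp(\mu\bar K^\beta)<\infty$ for some $\mu>0$ and $\beta>1/(1+\theta)$, the convergence also holds in expectation.
\item[(b)] Let $\phi=\phi_2$ and $0<\beta<1/(1+\theta)$. There is a problem with $\EX\exp(\bar K^\beta)<\infty$ such that $\EX\,\wtE(f_T)\to\infty$.
\end{itemize}
\end{theorem}

Reuse of examples is the cause of these stronger requirements. Running Algorithm 1 on the disjoint pairs $(z_{2t-1},z_{2t})$, with $(y-y')K_{(x,x')}$ in place of $yG_x$, needs only $\EX\bar K^{(1+\alpha)^2/2}<\infty$, by the proof of Theorem \ref{thm:1}. The divergence occurs even in a very ordinary model.

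\begin{example}\label{ex:gauss}
Let $\phi(s)=(1-s)^2$, let $x$ be standard normal, and let $y$ be an independent fair sign. Take $\gamma_t=ct^{-\theta}$ with any $c>0$ and $1/2<\theta<1$. If $K((x,x'),(v,v'))=(x-x')(v-v')$, then Algorithm 2 converges in expectation by Theorem \ref{thm:5}(a). If instead $K((x,x'),(v,v'))=(x^2-x'^2)(v^2-v'^2)$, it still converges almost surely, but $\EX\,\wtE(f_{T+1})\ge3^{T-o(T)}$.
\end{example}

\section{Proofs of Main Results}

We use one notation for both algorithms. Let $\HH$ be the relevant Hilbert space, and let $\xi$ denote $\xi(z)=yG_x$ or $\xi(z,z')=(y-y')K_{(x,x')}$. Then $\|\xi\|^2=G(x,x)$ in the first case and $\|\xi\|^2\le4\bar K$ in the second. The risk is $F(w)=\EX\,\phi(\ip w\xi)$, with minimizer $u$ and minimum $F_*$. The iterates satisfy $w_{t+1}=w_t-\gamma_td_t$. For Algorithm 1,
$$d_t=\phi'(\ip{w_t}{\xi_t})\xi_t,\qquad A_t:=(1+\|\xi_t\|)^q,\qquad \xi_t=\xi(z_t).$$
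For Algorithm 2, $d_t$ and $A_t$ are the averages over $j<t$ of the same expressions with $\xi(z_t,z_j)$ in place of $\xi_t$, and $t\ge2$. Conditional expectation given $z_1,\dots,z_{t-1}$ is written $\EX_t$. Constants $C$ may change from line to line and never depend on $t$ or $T$.

Since $|\phi'(s)|\le|\phi'(0)|+L|s|^\alpha$, we have
\begin{equation}\label{eq:d}
\|d_t\|\le C(1+\|w_t-u\|^2)^{\alpha/2}A_t .
\end{equation}
Integrating the H\"older condition gives, with $L_F=L\,\EX\|\xi\|^q$,
\begin{equation}\label{eq:smooth}
F(w+d)\le F(w)+\ip{\nabla F(w)}d+L_F\|d\|^q .
\end{equation}
For $\lambda>0$, the Moreau envelope of $F$ is $F_\lambda(w)=\min_v\{F(v)+\|w-v\|^2/(2\lambda)\}$. Its minimizing point $v$ satisfies $w-v=\lambda h$, where $h=\nabla F(v)$. For $\lambda=0$ we put $F_0=F$, $v=w$ and $h=\nabla F(w)$, and read $\|d\|^2/(2\lambda)$ as $\infty$.

\begin{proposition}\label{prop:1}
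Let $w,d\in\HH$, $\lambda\ge0$, $\gamma>0$ and $1<k\le2$. With $v,h$ as above:
\begin{itemize}
\item[(a)] $\|w+d\|^k\le\|w\|^k+k\|w\|^{k-2}\ip wd+C\|d\|^k$, the middle term being $0$ at $w=0$.
\item[(b)] $F_\lambda(w+d)\le F_\lambda(w)+\ip hd+\min\{\|d\|^2/(2\lambda),\,L_F\|d\|^q\}$.
\item[(c)] $\ip{\nabla F(w)}h\ge\|h\|^2$.
\item[(d)] $F_\lambda(w)\le F_{\lambda+\gamma}(w)+\gamma\|h\|^2/2$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), if $0<\|d\|\le\|w\|/2$, the Hessian of $\|\cdot\|^k$ has norm at most $k\|d\|^{k-2}$ between $w$ and $w+d$. If $\|d\|>\|w\|/2$, every term is $O(\|d\|^k)$.

For (b), test the minimum defining $F_\lambda(w+d)$ at $v$, and then at $v+d$ using \eqref{eq:smooth}. Part (c) is the monotonicity inequality $\ip{\nabla F(w)-\nabla F(v)}{w-v}\ge0$. For (d), bound $F$ below by its tangent at $v$. This gives
$$F_{\lambda+\gamma}(w)\ge F(v)+\ip h{w-v}-\tfrac{\lambda+\gamma}2\|h\|^2=F_\lambda(w)-\tfrac\gamma2\|h\|^2 .\qedhere$$
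\end{proof}

We have $\EX_td_t=\nabla\widehat F_t(w_t)$, where $\widehat F_t=F$ for Algorithm 1, and
$$\widehat F_t(w)=\frac1{t-1}\sum_{j<t}\EX_z\,\phi(\ip w{\xi(z,z_j)})$$
for Algorithm 2. Put $b_t=\nabla\widehat F_t(u)$, which vanishes for Algorithm 1. By convexity,
\begin{equation}\label{eq:mono}
\ip{w_t-u}{\EX_td_t}\ge-\|b_t\|\,\|w_t-u\| .
\end{equation}
For $k\in[q,2]$, let $V(w)=(1+\|w-u\|^2)^{k/2}$ and $V_t=V(w_t)$. The gradient $\nabla V(w)$ is a positive multiple of $w-u$, of norm at most $2V(w)^{1-1/k}$. Apply Proposition \ref{prop:1}(a) in $\R\oplus\HH$ and use \eqref{eq:d} and \eqref{eq:mono}. We obtain
\begin{equation}\label{eq:V}
V_{t+1}\le V_t+M_t+2\gamma_t\|b_t\|V_t^{1-1/k}+C\gamma_t^kV_t^\alpha A_t^k,
\end{equation}
where $M_t=-\gamma_t\ip{\nabla V(w_t)}{d_t-\EX_td_t}$ has conditional mean zero.

We shall use the Robbins--Siegmund theorem \cite{RS}. It concerns nonnegative adapted sequences with $\EX_tY_{t+1}\le(1+a_t)Y_t+a_t'-a_t''$. If $\sum(a_t+a_t')<\infty$ almost surely, then almost surely $Y_t$ converges and $\sum a_t''<\infty$.

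\begin{proposition}\label{prop:2}
Suppose that $k\in[q,2]$, $\EX\|\xi\|^{qk}<\infty$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^k<\infty$. For Algorithm 2, suppose also that $\sum\gamma_tt^{1/k-1}<\infty$. Then $F(w_t)\to F_*$ almost surely.
\end{proposition}

\begin{proof}
Put $\Delta_t(\varrho)=\sup_{\|w-u\|\le\varrho}|\widehat F_t(w)-F(w)|$, which vanishes for Algorithm 1. For Algorithm 2 we claim that
\begin{equation}\label{eq:dev}
(\EX\|b_t\|^k)^{1/k}\le Ct^{1/k-1},\qquad\EX\,\Delta_t(\varrho)\le C_\varrho\,t^{1/k-1}.
\end{equation}
The vector $b_t$ is an average of $t-1$ i.i.d. vectors with mean $\nabla F(u)=0$ and finite $k$-th moment. Iterating Proposition \ref{prop:1}(a) gives the first bound.

For the second, move $\EX_z$ outside the supremum, fix $z$, and write $\xi_j=\xi(z,z_j)$. On the range of $\ip w{\xi_j}$, the function $\phi$ is Lipschitz with constant $\ell_j=C_\varrho(1+\|\xi_j\|)^\alpha$. The contraction inequality \cite[Theorem 4.12]{LT} states that, for independent fair signs $\epsilon_j$ and $\ell_j$-Lipschitz maps $\psi_j$ vanishing at $0$,
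$$\EX\sup_{s\in S}\Bigl|\sum_j\epsilon_j\psi_j(s_j)\Bigr|\le2\,\EX\sup_{s\in S}\Bigl|\sum_j\epsilon_j\ell_js_j\Bigr|$$
for every bounded set $S$. Together with symmetrization, it yields
$$\EX\,\Delta_t(\varrho)\le\frac{C_\varrho}t\,\EX\Bigl(\sum_{j<t}\ell_j^2\|\xi_j\|^2\Bigr)^{1/2}\le\frac{C_\varrho}t\Bigl(\sum_{j<t}\EX(\ell_j\|\xi_j\|)^k\Bigr)^{1/k}\le C_\varrho\,t^{1/k-1}.$$

Jensen's inequality gives $\EX A_t^k\le C$. Hence, almost surely, the series $\sum\gamma_t\|b_t\|$, $\sum\gamma_t^k\EX_tA_t^k$ and $\sum\gamma_t\Delta_t(\varrho)$, for all integers $\varrho$, converge. By \eqref{eq:V} and the Robbins--Siegmund theorem, $(w_t)$ is almost surely bounded.

Now let $v_t$ and $h_t=w_t-v_t$ belong to $w=w_t$ and $\lambda=1$, and put $Y_t=F_1(w_t)-F_*$. Since $\ip{h_t}{v_t-u}\ge0$, we have $\|v_t-u\|\le\varrho_t:=\|w_t-u\|$. Convexity gives
$$\ip{h_t}{\EX_td_t}\ge\widehat F_t(w_t)-\widehat F_t(v_t)\ge F(w_t)-F(v_t)-2\Delta_t(\varrho_t)\ge\|h_t\|^2-2\Delta_t(\varrho_t).$$
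The minimum in Proposition \ref{prop:1}(b) is at most $C\|d\|^k$, so
$$\EX_tY_{t+1}\le Y_t-\gamma_t\|h_t\|^2+2\gamma_t\Delta_t(\varrho_t)+C\gamma_t^kV_t^\alpha\,\EX_tA_t^k .$$
Therefore $Y_t$ converges and $\sum\gamma_t\|h_t\|^2<\infty$, which forces $\liminf\|h_t\|=0$. Convexity also gives $Y_t\le\ip{h_t}{w_t-u}$, so $Y_t\to0$. This means that $F(v_t)\to F_*$ and $h_t\to0$. Finally, \eqref{eq:smooth} gives $F(w_t)\le F(v_t)+\|h_t\|^2+L_F\|h_t\|^q\to F_*$.
\end{proof}

\subsection{Proofs for Algorithm 1}

For a fixed horizon $T$, write $S_t=\sum_{j=t}^T\gamma_j$, with $S_{T+1}=0$. All the upper bounds in expectation come from one estimate.

\begin{lemma}\label{lem:upper}
Suppose that $k\in[q,2]$, $\EX\|\xi\|^{qk}<\infty$ and $\sum_{t\le T}\gamma_t^k\le Q$. Then $\EX\|d_t\|^k\le C$ for $t\le T$, where $C$ depends only on $\phi$, $k$, $Q$ and upper bounds for $\|u\|$ and $\EX\|\xi\|^{qk}$. Moreover,
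\begin{equation}\label{eq:upper}
R_T\le\frac{\|u\|^2}{2S_1}+\sum_{t=1}^T\EX\min\Bigl\{\frac{\gamma_t^2\|d_t\|^2}{2S_{t+1}},\ L_F\gamma_t^q\|d_t\|^q\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Here $b_t=0$, and $A_t$ is independent of $w_t$. Thus \eqref{eq:V} gives $\EX V_{t+1}\le(1+C\gamma_t^k)\EX V_t$. The first claim follows from \eqref{eq:d}.

Apply Proposition \ref{prop:1}(b), (c) and (d), in this order, with $\lambda=S_{t+1}$ and $w=w_t$. If $m_t$ denotes the minimum in \eqref{eq:upper}, then
$$\EX_tF_{S_{t+1}}(w_{t+1})\le F_{S_{t+1}}(w_t)-\gamma_t\|h\|^2+\EX_tm_t\le F_{S_t}(w_t)+\EX_tm_t .$$
Take expectations, sum over $t$, and use $F_0=F$ and $F_{S_1}(0)\le F_*+\|u\|^2/(2S_1)$.
\end{proof}

For the lower bounds we use linear kernels. Any law of $\xi$ can then be realized, by taking a fair sign $y$ independent of $\xi$ and setting $x=y\xi$. In one dimension, with $\phi=\phi_q$, the recursion reads
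$$w_{t+1}=w_t+q\gamma_t(1-w_t\xi_t)_+^\alpha\,\xi_t .$$
Write $\chi_t=\mathbf 1\{\xi_t\ne0\}$. The next lemma shows what is lost by taking small steps.

\begin{lemma}\label{lem:bias}
Let $\xi=1$ with probability $p$, and $\xi=0$ otherwise. If $p\sum_{t\le T}\min(\gamma_t,1)\le1/8$, then $R_T\ge p/8$. This problem belongs to every $\mathcal P_k$.
\end{lemma}

\begin{proof}
The point $u=1$ is a minimizer, and $F(w)-F_*=p\,\phi_q(w)$. By Markov's inequality, $\sum_{t\le T}\min(\gamma_t,1)\chi_t<1/4$ with probability at least $1/2$. On this event $\sum_{t\le T}\gamma_t\chi_t<1/4$, so $w_{T+1}\le1/2$ and $\phi_q(w_{T+1})\ge1/4$.
\end{proof}

Large steps are punished by outliers. An outlier of size $a$ at time $t$ moves the iterate by about $\gamma_ta^q$, which costs about $\gamma_t^qa^{q^2}$ in risk. When $\alpha<1$, a long jump cannot be undone in time. Indeed, for $s>0$ and $s',\varepsilon\ge0$,
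\begin{equation}\label{eq:slow}
s'\ge s-\varepsilon s^\alpha\quad\Longrightarrow\quad (s')^{1-\alpha}\ge s^{1-\alpha}-\varepsilon ,
\end{equation}
because $(1-\tau)^{1-\alpha}\ge1-\tau$ for $0\le\tau\le1$.

\begin{lemma}\label{lem:outlier}
Let $0<\alpha<1$, $a\ge1$ and $0<\pi\le1/2$. Let $\xi$ take the values $1,-a,0$ with probabilities $p(1-\pi)$, $p\pi$, $1-p$. Then $F$ has a minimizer in $[-1,1]$. Suppose that $t_0<T$ and $N\ge1$ satisfy
$$\PR\Bigl(\sum_{t\le t_0}\gamma_t\chi_t\ge1\Bigr)\ge\frac12,\qquad S_{t_0+1}\le N,\qquad\max_{t\le T}\gamma_t\le D:=(16N)^{1/(1-\alpha)} .$$
Let $J$ be the set of $t\in(t_0,T]$ with $\gamma_ta^q\ge4D$ and $t\pi\le1/2$. Then, for a constant $c_\alpha>0$,
$$R_T\ge c_\alpha\,p^2\pi a^{q^2}\sum_{t\in J}\gamma_t^q .$$
\end{lemma}

\begin{proof}
The function $F$ is nonincreasing on $(-\infty,-1]$ and nondecreasing on $[1,\infty)$, which gives the first claim.

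Attach independent Bernoulli$(\pi)$ marks $U_t$ to the sequence $(\chi_t)$, so that $\xi_t=-a$ exactly when $\chi_t=U_t=1$. For $t\in J$, let $\Omega_t$ be the event
$$U_1=\dots=U_{t-1}=0,\qquad U_t=\chi_t=1,\qquad\sum_{j\le t_0}\gamma_j\chi_j\ge1 .$$
These events are disjoint, and $\PR(\Omega_t)\ge p\pi/4$.

On $\Omega_t$, the iterates are nondecreasing up to time $t$. Since $q2^{-\alpha}\ge1$, step $j<t$ adds at least $\gamma_j\chi_j$ whenever $w_j\le1/2$. It adds at most $2D$, and it adds nothing if $w_j\ge1$. Hence $1/2\le w_t\le1+2D$. The outlier then subtracts $q\gamma_ta(1+aw_t)^\alpha\ge\gamma_ta^q$. With $s_j=1-w_j$, we get
$$s_{t+1}\ge\gamma_ta^q-2D\ge\tfrac12\gamma_ta^q,\qquad s_{t+1}^{1-\alpha}\ge16N .$$
As long as $s_j\ge2$, the values $-a$ and $0$ leave the iterate fixed, while the value $1$ gives $s_{j+1}=s_j-q\gamma_js_j^\alpha$. By induction and \eqref{eq:slow}, the numbers $s_j$ stay positive and
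$$s_j^{1-\alpha}\ge s_{t+1}^{1-\alpha}-2N\ge\tfrac78s_{t+1}^{1-\alpha}\ge14\qquad(t<j\le T+1).$$
Consequently, on $\Omega_t$,
$$F(w_{T+1})-F_*\ge F(w_{T+1})-F(0)\ge p\bigl(\tfrac12s_{T+1}^q-1\bigr)\ge4c_\alpha\,p\,(\gamma_ta^q)^q .$$
The excess risk is nonnegative everywhere, so summing over $t\in J$ proves the lemma.
\end{proof}

We can now prove the three theorems on Algorithm 1.

\begin{proof}[\bf Proof of Theorem \ref{thm:1}]
Take $k=q$. Proposition \ref{prop:2} gives almost sure convergence. In \eqref{eq:upper}, the $t$-th summand is at most $C\gamma_t^q$, uniformly in $T$. For fixed $t$ it tends to zero as $T\to\infty$, by dominated convergence, since $S_{t+1}\to\infty$. A second application of dominated convergence, now to the series, gives $R_T\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}]
(a) The law of $\xi$ is symmetric, so $u=0$ and $F(w)\ge\frac12|w|^q\,\EX|\xi|^q$. With positive probability $w_2=q\gamma_1\xi_1\ne0$. If $\xi_2w_2<0$, then
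$$|w_3|\ge q\gamma_2|w_2|^\alpha|\xi_2|^q-|w_2| .$$
Since $\EX|\xi|^{q^2}=\infty$, this gives $\EX|w_3|^q=\infty$. At each later step, $\xi_tw_t\ge0$ with conditional probability at least $1/2$, and then $|w_{t+1}|\ge|w_t|$. Thus $\EX|w_{T+1}|^q=\infty$ for all $T\ge2$.

(b) If $\sum\gamma_t<\infty$, apply Lemma \ref{lem:bias} with a small fixed $p$. Suppose now that $\sum\gamma_t^q=\infty$, so that $\sum\gamma_t=\infty$ too. Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\ell^2$. Put $p_n=32^{-n}$ and $\pi_n=a_n^{-q^2}$, with $a_n\ge2$ to be chosen. Define
$$\PR(\xi=2^ne_n)=p_n(1-\pi_n),\qquad\PR(\xi=-2^na_ne_n)=p_n\pi_n ,$$
and place the remaining mass at $0$. Since $q^2\le4$, we have $\EX\|\xi\|^{q^2}\le2\sum_n16^np_n<\infty$, which is \eqref{eq:M}.

The risk separates over the coordinates. The variable $2^n\ip{w_t}{e_n}$ follows the recursion of Lemma \ref{lem:outlier}, with parameters $p_n,\pi_n,a_n$ and step sizes $4^n\gamma_t$. So there is a minimizer with $|\ip u{e_n}|\le2^{-n}$, and the excess risk is the sum of the nonnegative one-dimensional excess risks.

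Fix $n$. The law of $(\chi_t)$ in this coordinate does not depend on $a_n$, and $\sum\gamma_t\chi_t=\infty$ almost surely. Hence some $t_0$ satisfies the first hypothesis of Lemma \ref{lem:outlier}. Choose $T_n\ge n$ with $c_\alpha p_n^2\sum_{t_0<t\le T_n}\gamma_t^q\ge n$. Next choose $N$ large enough for the other two hypotheses. Finally choose $a_n$ so large that $J$ contains every $t\in(t_0,T_n]$. Then $R_{T_n}\ge n$.

(c) Choose $\tau\in(q^2,q/\theta)$, and let $\PR(r>a)=a^{-\tau}$ for $a\ge1$. Let $\xi=1$ with probability $1-\pi$ and $\xi=-r$ otherwise. Then \eqref{eq:M} holds. For small $\pi>0$ we have $F'(0)<0<F'(1)$, and $F$ is strictly convex on $(0,1)$. Thus $F$ has a unique minimizer $u\in(0,1)$, and $F(w_t)\to F_*$ would imply $w_t\to u$.

Since $\theta\tau/q<1$, the second Borel--Cantelli lemma gives, almost surely, infinitely many $t$ with $\xi_t<0$ and $\gamma_t|\xi_t|^q\ge1$. At such a time, $w_t\ge u/2$ implies $|w_{t+1}-w_t|\ge(u/2)^\alpha$. This rules out $w_t\to u$.
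\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:3}]
We shall use the identities
$$k=2\delta+q(1-\delta),\qquad k-\delta=q-\alpha\delta,\qquad\frac{k-1}{k+1-\delta}=\frac{(k-1)(1-\alpha)}{2-\alpha k}.$$

\emph{Upper bounds.} This part also applies to $\alpha=1$, with $k=2$ and $\delta=1$. Suppose that $\sum_{t\le T}\gamma_t^k\le Q$. If $S_{t+1}\ge S_t/2$, bound the minimum in \eqref{eq:upper} by the geometric mean with weights $\delta$ and $1-\delta$. Its expectation is then at most $C\gamma_t^kS_t^{-\delta}$. Otherwise $S_t<2\gamma_t$, and the expectation is at most $C\gamma_t^q\le C\gamma_t^{k-\delta}\le C\gamma_t^kS_t^{-\delta}$, because $\gamma_t\le Q^{1/k}$. Hence, uniformly over $\mathcal P_k$,
\begin{equation}\label{eq:general}
R_T\le C\Bigl(\frac1{S_1}+\sum_{t=1}^T\frac{\gamma_t^k}{S_t^\delta}\Bigr).
\end{equation}

For (a), put $N=T^{(k-1)/(k+1-\delta)}$ and $\gamma_t=(N/T)\tau_t$, where $\tau_t=(T+1-t)/T$. Then $\sum\gamma_t^k\le N^kT^{1-k}=N^{\delta-1}\le1$ and $S_t\ge N\tau_t^2/2$. Since $k\ge2\delta$, the sum in \eqref{eq:general} is at most $2N^{k-\delta}T^{1-k}=2/N$. So $R_T\le C/N$.

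For (b), we have $\sum_{t\ge1}\gamma_t^k<\infty$, and $S_t\ge T^{1-\theta}/C$ for $t\le T/2$. These indices and the term $1/S_1$ contribute $O(T^{-\delta(1-\theta)})$. For $t>T/2$ use $S_t\ge(T+1-t)\gamma_T$. The contribution is $O(T^{-\delta(1-\theta)}T^{1-k\theta}\log T)$, which is smaller.

\emph{Lower bound in (a).} Fix arbitrary step sizes. Let $t_0$ be the first index with $\sum_{t\le t_0}\gamma_t\ge1$, and let $t_0=T$ if there is none. Put $S=S_{t_0+1}$, $N=1+S$ and $D=(16N)^{1/(1-\alpha)}$. Since $\sum_{t\le T}\min(\gamma_t,1)\le2N$, Lemma \ref{lem:bias} gives
\begin{equation}\label{eq:low1}
\sup_{\mathcal P_k}R_T\ge\frac1{128N}.
\end{equation}
This is enough if $S<1$, so assume that $S\ge1$.

\emph{Case 1: $\gamma_{t_0}>D$.} Let $\xi$ be a fair sign, so that $u=0$ and $F_*=1$. Every step satisfies $|w_{t+1}-w_t|\le2\gamma_t(1+|w_t|)^\alpha$. In particular, $1+|w_{t_0}|\le e^2<8$. With probability at least $1/2$ we have $\xi_{t_0}w_{t_0}\le0$, and then $1+|w_{t_0+1}|\ge D-6\ge D/2$. By \eqref{eq:slow}, on this event $(1+|w_{T+1}|)^{1-\alpha}\ge8N-2N\ge6$, so $F(w_{T+1})\ge3$. Hence $R_T\ge1$.

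\emph{Case 2: $\gamma_{t_0}\le D$.} Put $\eta=S/(2T)$ and apply Lemma \ref{lem:outlier} with
$$p=1,\qquad a^q=4D/\eta,\qquad\pi=a^{-qk}.$$
The problem belongs to $\mathcal P_k$, and $\pi\le\eta/(4D)\le1/(2T)$. The set $J$ therefore consists of the indices $t>t_0$ with $\gamma_t\ge\eta$. These step sizes sum to at least $S/2$, so
$$R_T\ge c_\alpha\Bigl(\frac\eta{4D}\Bigr)^{k-q}\eta^\alpha\,\frac S2\ge\frac{N^{k-\delta}}{C\,T^{k-1}} .$$
For every $N$, the larger of this bound and \eqref{eq:low1} is at least $T^{-(k-1)/(k+1-\delta)}/C$.

\emph{Lower bound in (b).} Define $t_0,N,D$ in the same way. For large $T$, the index $t_0$ is fixed and $N\asymp T^{1-\theta}$. Apply Lemma \ref{lem:outlier} with $p=1$, $a^q=4D/\gamma_{t_0+1}$ and $\pi=a^{-qk}$. For large $T$ its hypotheses hold and $t_0+1\in J$. Thus $R_T\ge D^{q-k}/C\ge N^{-\delta}/C$.
\end{proof}

\subsection{Proofs for Algorithm 2}

Proposition \ref{prop:2} will give almost sure convergence. By \eqref{eq:smooth}, $0\le F(w_t)-F_*\le L_F\|w_t-u\|^q$. Convergence in expectation therefore follows once the variables $\|w_t-u\|^q$ are uniformly integrable. The difficulty is that $A_t$ and $w_t$ are now dependent.

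\begin{lemma}\label{lem:sup}
Let $\alpha<1$. Suppose that $\EX\|\xi\|^{q^2/(1-\alpha)}<\infty$, $\sum\gamma_t^q<\infty$ and $\sum\gamma_t(\EX\|b_t\|^q)^{1/q}<\infty$. Then $\EX\sup_t\|w_t-u\|^q<\infty$.
\end{lemma}

\begin{proof}
Use \eqref{eq:V} with $k=q$. By Jensen's inequality, $\EX A_t^{q/(1-\alpha)}\le C$. Hence \eqref{eq:d} and H\"older's inequality give
\begin{equation}\label{eq:holder}
\EX\|d_t\|^q\le C\,\EX[V_t^\alpha A_t^q]\le C(\EX V_t)^\alpha .
\end{equation}
By induction, every $\EX V_t$ is finite. Put $V^*=\max_{t\le T+1}V_t$ and $m=\EX V^*<\infty$.

Davis's inequality \cite{Davis} bounds the expected maximum of a martingale by a constant times its expected square function. Since $q\le2$, it gives
\begin{align*}
\EX\max_{n\le T}\Bigl|\sum_{t\le n}M_t\Bigr|&\le C\,\EX\Bigl[(V^*)^{\alpha/q}\Bigl(\sum_{t\le T}\gamma_t^q\|d_t-\EX_td_t\|^q\Bigr)^{1/q}\Bigr]\\
&\le Cm^{\alpha/q}\Bigl(\sum_{t\le T}\gamma_t^q\,\EX\|d_t\|^q\Bigr)^{1/q}\le Cm^{2\alpha/q}.
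\end{align*}
Sum \eqref{eq:V} over $t$. H\"older's inequality for the term containing $b_t$, and \eqref{eq:holder} for the last term, lead to
$$m\le C\bigl(1+m^{2\alpha/q}+m^{\alpha/q}+m^\alpha\bigr).$$
All three exponents are less than one, so $m$ is bounded independently of $T$.
\end{proof}

When $\alpha=1$, the effect of a large example compounds multiplicatively. The next lemma shows that an example with $\bar K$ of size $Z$ amplifies the iterate by at most $\exp(CZ^{1/(1+\theta)})$.

\begin{lemma}\label{lem:exp}
Let $\alpha=1$ and $\gamma_t=ct^{-\theta}$ with $1/2<\theta<1$. If $\EX\exp(\mu\bar K^\beta)<\infty$ for some $\mu>0$ and $\beta>1/(1+\theta)$, then $\sup_t\EX\|w_t-u\|^3<\infty$.
\end{lemma}

\begin{proof}
We may assume that $\beta\le1$. Define the i.i.d. variables $B_j$ and their averages by
$$B_j=\bigl(\EX_z(1+\|\xi(z,z_j)\|)^8\bigr)^{1/4},\qquad\bar B_t=\frac1{t-1}\sum_{j<t}B_j .$$
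Minkowski's inequality gives $(\EX_tA_t^4)^{1/4}\le\bar B_t$. For each $\mu'>0$, the function $s\mapsto\exp(2\mu'(s+s_0)^{\beta/4})$ is convex on $[0,\infty)$ if $s_0$ is large. Jensen's inequality then shows that $\EX\exp(2\mu'B_1^\beta)<\infty$ for some $\mu'>0$.

Put $W_t=1+\|w_t-u\|^2$ and write $W_{t+1}=W_t(1+X_t)$. From \eqref{eq:d} and \eqref{eq:mono},
$$|X_t|\le C(\gamma_tA_t+\gamma_t^2A_t^2),\qquad\EX_tX_t\le2\gamma_t\|b_t\|W_t^{-1/2}+C\gamma_t^2\bar B_t^2 .$$
Squaring, we obtain
$$\EX_tW_{t+1}^2\le(1+C\gamma_t^2\bar B_t^2)^2W_t^2+4\gamma_t\|b_t\|W_t^{3/2}.$$
The numbers $\omega_t=\gamma_t/\sqrt t$ are summable. By Young's inequality, the last term is at most $\omega_t(3W_t^2+t^2\|b_t\|^4)$. Also $t^2\,\EX\|b_t\|^4\le C$, since $b_t$ is an average of centered i.i.d. vectors with finite fourth moment. Define
$$\Pi_t=\prod_{2\le j<t}(1+3\omega_j)(1+C\gamma_j^2\bar B_j^2)^2 .$$
The variable $\Pi_{t+1}\ge1$ depends only on $z_1,\dots,z_{t-1}$. Therefore $\EX[W_{t+1}^2/\Pi_{t+1}]\le\EX[W_t^2/\Pi_t]+C\omega_t$, and these expectations are bounded. H\"older's inequality gives
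$$\EX W_t^{3/2}\le\bigl(\EX[W_t^2/\Pi_t]\bigr)^{3/4}\bigl(\EX\,\Pi_\infty^3\bigr)^{1/4}.$$

It remains to show that $\EX\,\Pi_\infty^3<\infty$. Fix $0<\varepsilon<\theta-1/2$ and put $Z=\sum_jB_j\mathbf 1\{B_j>j^\varepsilon\}$. By subadditivity of $s\mapsto s^\beta$ and independence,
$$\EX\,e^{\mu'Z^\beta}\le\prod_j\Bigl(1+\EX\bigl[e^{\mu'B_j^\beta}\mathbf 1\{B_j>j^\varepsilon\}\bigr]\Bigr)\le\prod_j\bigl(1+Ce^{-\mu'j^{\varepsilon\beta}}\bigr)<\infty .$$
We have $\bar B_t\le t^\varepsilon+2Z/t$ and $\sum\gamma_t^2t^{2\varepsilon}<\infty$. Hence
$$\log\Pi_\infty\le C+2\int_0^\infty\log\bigl(1+CZ^2s^{-2-2\theta}\bigr)\,ds\le C+CZ^{1/(1+\theta)} .$$
Since $\beta>1/(1+\theta)$, all moments of $\Pi_\infty$ are finite.
\end{proof}

One construction gives both lower bounds. Let $\X=\{\pm1\}\times[1,\infty)$, with points $x=(\sigma,r)$. Take $K=\Phi\otimes\Phi$, where $\Phi(x,x')=\sigma r'/2$. Let $y,\sigma,r$ be independent, with $y$ and $\sigma$ fair signs and $\EX r^q<\infty$. We identify $w\Phi\in\HH_K$ with $w\in\R$. Then $\xi(z,z')=(y-y')\sigma r'/2$ is symmetric, so for $\phi=\phi_q$ we have
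\begin{equation}\label{eq:constr}
\bar K=r'^2/4,\qquad u=0,\qquad F(w)\ge|w|^q/4 .
\end{equation}

\begin{lemma}\label{lem:reuse}
In this problem, condition on $r_1=a$. There is an event of conditional probability $2\cdot4^{-T}$ on which
\begin{equation}\label{eq:reuse}
|w_{t+1}|=\Bigl|\frac{q\gamma_t}{t-1}\,a\,(1+a|w_t|)^\alpha-|w_t|\Bigr|\qquad(2\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
Require $y_1=1$ and, for $2\le t\le T$, require $y_t=-1$ and $\sigma_t=\operatorname{sign}w_t$, with $\operatorname{sign}0=1$. This event has the stated probability, because $w_t$ is determined by $z_1,\dots,z_{t-1}$. On it, $\xi(z_t,z_j)=0$ for $2\le j<t$, and $\xi(z_t,z_1)=-a\operatorname{sign}w_t$. Substituting these values in the update gives \eqref{eq:reuse}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:4}]
(a) Take $k=\min\{2,q/(1-\alpha)\}$. Then $k>q$, so $(1-1/k)q/\alpha>1$. By H\"older's inequality,
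$$\sum_t\gamma_tt^{1/k-1}\le\Bigl(\sum_t\gamma_t^q\Bigr)^{1/q}\Bigl(\sum_tt^{-(1-1/k)q/\alpha}\Bigr)^{\alpha/q}<\infty .$$
Proposition \ref{prop:2} gives almost sure convergence. By \eqref{eq:dev}, the hypotheses of Lemma \ref{lem:sup} hold, and dominated convergence finishes the proof.

(b) In the construction above, let $\PR(r>a)=a^{-\tau}$ for $a\ge1$, where $\max(2\nu,q)<\tau<2\nu_\alpha$. Then $\EX\bar K^\nu<\infty$. Define $n_3=1$ and $n_{t+1}=q+\alpha n_t$. This sequence is strictly increasing, and $qn_t\to2\nu_\alpha$.

Starting from $w_2=0$, induction in \eqref{eq:reuse} shows that $|w_t|\sim c_ta^{n_t}$ as $a\to\infty$, for each $t\ge3$. The constants $c_t$ are positive whatever the step sizes. For all large $T$ we have $qn_{T+1}\ge\tau$, and hence $\EX r^{qn_{T+1}}=\infty$. Lemma \ref{lem:reuse} and \eqref{eq:constr} now give $\EX F(w_{T+1})=\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:5}]
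Part (a) follows from Proposition \ref{prop:2} with $k=2$, together with Lemma \ref{lem:exp}.

For (b), choose $\beta<\beta'<1/(1+\theta)$ and let $\PR(r>a)=\exp(1-a^{2\beta'})$ for $a\ge1$. Then $\EX\exp(\bar K^\beta)<\infty$. The event $r_1^2\ge3T^{1+\theta}/c$ has probability $e^{-o(T)}$. On it, \eqref{eq:reuse} gives $|w_3|\ge1$ for large $T$, and
$$|w_{t+1}|\ge\bigl(2cT^{-1-\theta}r_1^2-1\bigr)|w_t|\ge4|w_t|\qquad(3\le t\le T).$$
By Lemma \ref{lem:reuse} and \eqref{eq:constr}, $\EX F(w_{T+1})\ge e^{-o(T)}\,4^{-T}\,16^{T-2}\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Example \ref{ex:gauss}]
The convergence claims follow from Theorem \ref{thm:5}(a), with $\beta=1$ for the first kernel. For the second kernel, $\xi=(y-y')(x^2-x'^2)$ is symmetric and $F(w)=1+w^2\,\EX\xi^2$. Put $a=(T^{1+\theta}/c)^{1/2}$, so that $a=o(T)$. Consider the event
$$y_1=1,\quad x_1^2\ge a+1,\qquad y_t=-1,\quad|x_t|\le1\quad(2\le t\le T).$$
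Since $\PR(|x|\le1)>2/3$, its probability is at least $3^{-T}e^{-O(a)}$. On this event only the pairs $(t,1)$ contribute, and $\zeta_t:=\xi(z_t,z_1)\ge2a$. The recursion becomes
$$w_{t+1}=w_t+\frac{2\gamma_t}{t-1}(1-w_t\zeta_t)\zeta_t .$$
For large $T$ we have $a\ge1$ and $w_3\ge1$. If $|w_t|\ge1$, then $|1-w_t\zeta_t|\ge|w_t|\zeta_t/2$, and so
$$|w_{t+1}|\ge\bigl(4cT^{-1-\theta}a^2-1\bigr)|w_t|=3|w_t| .$$
Therefore $\EX F(w_{T+1})\ge3^{-T}e^{-O(a)}\,9^{T-2}\,\EX\xi^2=3^{T-o(T)}$.
\end{proof}

\section{Conclusion}

We have determined how far the convergence theorems of \cite{YZ} extend beyond bounded kernels. For Algorithm 1 the limit is the moment of order $(1+\alpha)^2/2$ of $G(x,x)$. At that limit, and for $\alpha<1$, neither the condition $\sum\gamma_t^{1+\alpha}<\infty$ nor the exponent $\alpha/(2+\alpha)$ can be improved. For Algorithm 2, reuse of examples multiplies the critical order by $1/(1-\alpha)$, and at $\alpha=1$ it replaces moments by stretched exponential tails.

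Some questions remain. Firstly, our lower bounds in expectation are driven by rare examples, and they do not identify the best rates at a fixed confidence level. Secondly, for $\alpha=1$ we have located the critical exponent $\theta=1/2$ for almost sure convergence of Algorithm 1, but we have not shown that $\sum\gamma_t^2<\infty$ is necessary for convergence in expectation. Thirdly, Theorem \ref{thm:5} leaves open the boundary case $\beta=1/(1+\theta)$, where we expect the constants to matter. Lastly, it would be interesting to have an analogue of Theorem \ref{thm:3} for Algorithm 2.

\begin{thebibliography}{99}\small

\bibitem{Davis} B. Davis. On the integrability of the martingale square function. \emph{Israel J. Math.} 8 (1970), 187--190.

\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29 (2019), 207--239.

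\bibitem{DCMM} A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.

\bibitem{DB} A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44 (2016), 1363--1399.

\bibitem{FHL} I. Fatkhullin, F. H\"ubler and G. Lan. Can SGD handle heavy-tailed noise? Preprint, 2025.

\bibitem{HJK} M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467 (2011), 1563--1576.

\bibitem{Kar} P. Kar, B. K. Sriperumbudur, P. Jain and H. C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. \emph{ICML}, 2013.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

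\bibitem{LSG} Y. Lei, L. Shi and Z.-C. Guo. Convergence of unregularized online learning algorithms. \emph{J. Mach. Learn. Res.} 18(171) (2018), 1--33.

\bibitem{LLZZ} J. Lin, Y. Lei, B. Zhang and D.-X. Zhou. Online pairwise learning algorithms with convex loss functions. \emph{Inform. Sci.} 406--407 (2017), 57--70.

\bibitem{Liu} Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.

\bibitem{LiuZhou} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.

\bibitem{OPW} W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

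\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.

\bibitem{VAF} K. K. T. Vaidyan, A. Alacaoglu and M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334.

\bibitem{Wang} H. Wang, M. G\"urb\"uzbalaban, L. Zhu, U. \c{S}im\c{s}ekli and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. \emph{NeurIPS}, 2021.

\bibitem{OPERA} Y. Ying and D.-X. Zhou. Online pairwise learning algorithms with kernels. arXiv:1502.07229.

\bibitem{YZ} Y. Ying and D.-X. Zhou. Unregularized online learning algorithms with general loss functions. \emph{Appl. Comput. Harmon. Anal.} 42 (2017), 224--244. arXiv:1503.00623.

\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

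\bibitem{Zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
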